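# On the Symmetries That Give Dimension-Free Approximation of Korobov Functions by Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance under all permutations of the coordinates can remove the curse of dimensionality for Korobov functions. We determine which symmetries have this effect. To every group $G\le S_d$ we attach an explicit cost, computed from the nested sets and tuples whose symmetries $G$ contains. Upper and lower bounds show that this cost governs the prefactor of algebraic approximation rates in relative energy error. Networks of polynomial size exist exactly when the cost is $O(\log d)$, and the same condition characterizes learning from polynomially many gradient samples. Moreover, a family of groups admits either the dimension-free rate $m^{-1}$ with $m$ continuously chosen parameters, or no dimension-free algebraic rate at all. The main ingredient is a structure theorem for finite permutation groups with few orbits on subsets.

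## 1. Introduction

This paper concerns the approximation of functions on $[0,1]^d$ that are invariant under a group $G\le S_d$ of coordinate permutations. The full group $S_d$ describes identical scalar particles. Other applications lead to smaller groups: particles may have several coordinates, belong to several species, or form identical molecules, and functions of graphs or periodic images have symmetries of their own.

Lu, Mao, Xu and Yang [1] approximated $S_d$-invariant Korobov functions by networks at the rate $m^{-1}$ in the energy norm. Their prefactor is at most polynomial in $d$, and their networks have at least $2^{d-1}$ parameters. The saving comes from counting orbits of sparse-grid indices. This raises the question of which symmetries give an algebraic rate with a polynomial, or even bounded, prefactor. We answer it for all permutation groups. There is only one mechanism, the exchange of identical blocks of coordinates, possibly repeated inside the blocks. We also determine how much of this structure is needed.

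The closest approximation result besides [1] is due to Weimar [2]. He characterized the tractability of linear tensor product problems that are symmetric in a subset of the coordinates. Integration under the same symmetries is treated in [3], and further bounds for symmetric functions appear in [4, 5]. For other groups there are universality theorems [6, 7], approximation rates [8], and gains in sample size of up to a factor $|G|$ [9, 10]. Tahmasebi and Weber [11] separate sets from graphs by counting invariant polynomials. Our results differ in three respects. First, the group is arbitrary. Second, the conditions are necessary as well as sufficient. Third, the network bounds count every nonzero parameter, including those that compute invariant features.

On the group-theoretic side, Babai and Pyber [12] showed that groups without large alternating composition factors have exponentially many orbits on subsets. For infinite groups, Lachlan [13], Braunfeld [14] and Bodor [15] relate slow orbit growth to iterated wreath products. Cherlin and Hrushovski [16] describe finite groups with boundedly many orbits on $4$-tuples. The bounded case of our structure theorem is a finite counterpart of [13, 14]. For polynomial prefactors, however, both the number of orbits and the depth of nesting may grow with $d$. We therefore need an inequality that is uniform over all finite groups, and we prove it directly.

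### 1.1. Notations

**1.** Logarithms are natural. For $\mathbf k\in\mathbb N_+^d$ put $\Pi(\mathbf k)=k_1\cdots k_d$. This is constant on each orbit $O$ of a permutation group, and we also write $\Pi(O)$.

**2.** A *network* is a feedforward network of any depth whose neurons use ReLU or squared ReLU. Its *size* is the number of nonzero weights and biases. Their magnitudes are unrestricted.

**3.** $A_n$ is the alternating group. Direct products act on disjoint unions, and $H\wr A_n$ acts on $n$ copies of the domain of $H$. A *section* of a group is a quotient of a subgroup.

### 1.2. Structure of the paper

Section 2 states the results. Section 3 relates approximation to orbit counts and bounds these counts for nested groups. Section 4 proves the structure theorem. Section 5 proves the approximation theorems, and Section 6 treats learning.

## 2. Set-up and main results

**Definition 1.** Let $\Omega=[0,1]^d$. The Korobov space $X^{2,2}(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and whose mixed derivatives of order at most two in each variable lie in $L^2$. Put $|f|_{2,2}=\|\partial_1^2\cdots\partial_d^2f\|_{L^2}$ and $\|f\|_E=\|\nabla f\|_{L^2}$. For $G\le S_d$ let
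$$
\mathcal K_G=\{f\in X^{2,2}(\Omega): f\text{ is }G\text{-invariant},\ |f|_{2,2}\le \pi^{2d-1}/\sqrt d\}.
$$

The radius is chosen so that $\sup_{f\in\mathcal K_G}\|f\|_E=1$. Errors are thus relative to the worst-case error of the zero function. This is more demanding than the normalization $|f|_{2,2}\le1$ of [1], under which the zero function already has error at most $\sqrt d\,\pi^{1-2d}$.

To allow networks that do not vanish on $\partial\Omega$, set $\|u\|_*=\max\{\|u\|_E,\pi\sqrt d\|u\|_{L^2}\}$. By Poincaré's inequality this equals $\|u\|_E$ on $H_0^1$. Let $\mathcal M_G(\varepsilon)$ be the least integer $\mathcal M\ge d$ such that every $f\in\mathcal K_G$ is within $\varepsilon$, in $\|\cdot\|_*$, of a network of size at most $\mathcal M$.

**Definition 2.** For $n\ge1$ and $x\ge0$ let
$$
\Gamma_n(x)=n\log\Big(1+\frac{e^x-1}{n}\Big).
$$
A *type* $\tau$ is built by the rules below. It has a permutation group $A(\tau)$, a length $|\tau|$, and a cost $c_\eta(\tau)$ for each $\eta>0$.

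| Type | Group | Length | Cost |
|---|---|---|---|
| one coordinate $\bullet$ | trivial | $1$ | $\eta$ |
| a pair $(\tau_1,\tau_2)$ | $A(\tau_1)\times A(\tau_2)$ | $\lvert\tau_1\rvert+\lvert\tau_2\rvert$ | $c_\eta(\tau_1)+c_\eta(\tau_2)$ |
| a set $\{\tau\}_n$ of $n\ge5$ copies | $A(\tau)\wr A_n$ | $\lvert\tau\rvert+1$ | $\Gamma_n(c_\eta(\tau))$ |

A group $G\le S_d$ *contains* $\tau$ if $\tau$ has $d$ coordinates and $A(\tau)\le G$ after relabeling them. Define
$$
\kappa_\eta(G)=\min\{c_\eta(\tau):G\text{ contains }\tau\}.
$$

Every group has $\kappa_\eta(G)\le\eta d$, whereas $\kappa_\eta(S_d)\le e^\eta-1$ for $d\ge5$.

**Approximation.** The first theorem bounds the prefactor from both sides.

**Theorem 1.** *The following hold for all $d$ and all $G\le S_d$, with constants independent of both.*

*(i) For every $\eta>0$ there are $p,C>0$ such that*
$$
\mathcal M_G(\varepsilon)\le C d^4e^{\kappa_\eta(G)}\varepsilon^{-p},\qquad 0<\varepsilon<1.
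$$
*The networks can be chosen to use squared ReLU, to be exactly $G$-invariant, and to vanish on $\partial\Omega$.*

*(ii) For every $p>0$ there are $\eta,c>0$ such that*
$$
\sup_{0<\varepsilon<1}\varepsilon^p\mathcal M_G(\varepsilon)\ge c\,e^{\kappa_\eta(G)}.
$$

We do not optimize the relation between $p$ and $\eta$. It plays no role in the following immediate consequence.

**Corollary 1.** *For a sequence of groups $G_d\le S_d$, the size $\mathcal M_{G_d}(\varepsilon)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if*
$$
\kappa_\eta(G_d)=O(\log d)\quad\text{for some }\eta>0. \tag{P}
$$

For a bound entirely free of $d$, we count only the parameters that depend on $f$. As in [17], let $\mathcal E_m(G)$ be the least worst-case energy error on $\mathcal K_G$ among schemes that encode $f$ continuously by $m$ real numbers and decode arbitrarily.

**Theorem 2.** *For a family $\mathcal G$ of finite permutation groups, the following are equivalent.*

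*(a) There are $C,a>0$ with $\mathcal E_m(G)\le Cm^{-a}$ for all $G\in\mathcal G$ and $m\ge1$.*

*(b) There is $\ell$ such that every $G\in\mathcal G$ contains a type of length at most $\ell$.*

*(c) There is $C$ with the following property. For every $G\in\mathcal G$, of degree $d$, and every $m\ge1$, a squared ReLU network of size at most $Cd^4m^6$ computes $m$ fixed $G$-invariant functions in $H_0^1$ whose span approximates every $f\in\mathcal K_G$ with energy error at most $C/m$.*

The exponent in (c) cannot be improved for any group. The case $G=S_d$ shows in particular that the threshold $2^{d-1}$ in [1] is unnecessary. Here are some other cases.

**Corollary 2.**

1. *If the $G_d$ are solvable, or if $\log|G_d|=o(d)$, then every algebraic rate has a prefactor exponential in $d$. This covers translations, automorphisms of binary trees, relabelings of graphs, and all primitive groups except $A_d$ and $S_d$.*
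2. *For $r$ species, $G=S_{n_1}\times\dots\times S_{n_r}$, condition (P) holds if and only if $r=O(\log d)$.*
3. *For $n$ identical particles with $s\le n$ coordinates each, (P) holds if and only if $s=O(\log\log n)$.*
4. *For the $D$-fold wreath product $S_n\wr\dots\wr S_n$ with $n\ge5$, (P) holds if and only if $D\le\log^*d+O(1)$, where $\log^*$ is the iterated logarithm.*

**Generalization.** As in [1], we consider gradient data, but we let the learner choose the sampling distribution. The learner observes $M$ independent pairs $(\mathbf x,\nabla f(\mathbf x)+\xi)$, where $\mathbb E[\xi\mid\mathbf x]=0$ and $\mathbb E[|\xi|^2\mid\mathbf x]\le1$. Let $\mathcal R_M(G)$ be the infimum, over sampling distributions and estimators, of the supremum of $\mathbb E\|\hat f-f\|_E^2$ over $f\in\mathcal K_G$ and such noise.

**Theorem 3.** *A bound $\mathcal R_M(G_d)\le\operatorname{poly}(d)M^{-a}$ holds for some $a>0$ if and only if (P) holds. If $G$ contains a type of length at most $\ell$, then $\mathcal R_M(G)\le C_\ell M^{-2/3}$.*

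All three theorems rest on a comparison of $\kappa_\eta$ with an orbit count. Let $o_r(G)$ be the number of $G$-orbits on $r$-element subsets, and put $Z_G(t)=\sum_{r\ge0}o_r(G)t^r$.

**Theorem 4 (Structure theorem).**

*(i) For every $t\in(0,1)$ there is $\eta>0$ such that $\kappa_\eta(G)\le\log Z_G(t)$ for every finite permutation group $G$.*

*(ii) For every $\eta>0$ there is $t\in(0,1)$ such that $\log Z_G(t)\le\kappa_\eta(G)$ for every finite permutation group $G$.*

Part (i) is the main step. It extracts a nested subgroup from a numerical hypothesis, and that subgroup also allows the invariant features to be computed efficiently.

## 3. Hyperbolic cross approximation for invariant functions

The space $X^{2,2}(\Omega)$ is the $d$-fold tensor power of $H^2\cap H_0^1(0,1)$. Expand $f=\sum\hat f_{\mathbf k}e_{\mathbf k}$ in the basis $e_{\mathbf k}=\prod_j\sqrt2\sin(\pi k_jx_j)$, and set $g_{\mathbf k}=\pi\sqrt d\,\Pi(\mathbf k)^2\hat f_{\mathbf k}$. Then $f\in\mathcal K_G$ exactly when $g$ is constant on $G$-orbits and $\sum g_{\mathbf k}^2\le1$. Moreover,
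$$
\|f\|_E^2=\sum\omega_{\mathbf k}^2g_{\mathbf k}^2,\qquad
\omega_{\mathbf k}=\frac{|\mathbf k|_2}{\sqrt d\,\Pi(\mathbf k)^2}\le\frac{|\mathbf k|_\infty}{\Pi(\mathbf k)^2}\le\frac1{\Pi(\mathbf k)}. \tag{1}
$$

Let $I_\varepsilon=\{\mathbf k:\omega_{\mathbf k}>\varepsilon\}$, and let $n_G(\varepsilon)$ be its number of $G$-orbits. Let $V_J$ be the space of $G$-invariant functions in the span of the $e_{\mathbf k}$ with $\Pi(\mathbf k)\le J$, and put $N_G(J)=\dim V_J$. For $\sigma>1$ define
$$
\zeta_G(\sigma)=\sum_{O\in\mathbb N_+^d/G}\Pi(O)^{-\sigma}.
$$

**Lemma 1.**

*(a) Truncating $f\in\mathcal K_G$ to $I_\varepsilon$ gives energy error at most $\varepsilon$.*

*(b) $n_G(\varepsilon)\le\zeta_G(\sigma)\varepsilon^{-\sigma}$ and $n_G(\varepsilon)\le8\zeta_G(3/2)\varepsilon^{-1}$.*

*(c) $\mathcal K_G$ contains every $u\in V_J$ with $\pi\sqrt d\|u\|_{L^2}\le J^{-2}$, and hence every $u\in V_J$ with $\|u\|_E\le J^{-2}$.*

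*(d) $Z_G(2^{-\sigma})\le\zeta_G(\sigma)$. If $N_G(J)\le AJ^a$ for all $J\ge1$, then $Z_G(2^{-a-1})\le2A$.*

*Proof.* Parts (a), (c) and the first bound in (b) follow from the definitions and (1). For (d), identify subsets with indices in $\{1,2\}^d$. This gives the first claim and also $o_r(G)\le N_G(2^r)$.

For the second bound in (b), take $\mathbf k\in I_\varepsilon$ and replace a largest entry $k_j$ by $2$, obtaining $\mathbf k'$. After applying an element of $G$, we may assume that $\mathbf k'$ is a fixed representative of its orbit. Given $\mathbf k'$, there are at most $\log_2\Pi(\mathbf k')\le2\Pi(\mathbf k')^{1/2}$ choices of $j$. By (1), $k_j<4/(\varepsilon\Pi(\mathbf k')^2)$. Now sum over the representatives $\mathbf k'$. ∎

The function $\Gamma_n(x)$ is nondecreasing in both variables, is convex in $x$, and vanishes at $x=0$. With $q(x_0)=\Gamma_2(x_0)/x_0\in(1,2)$, this gives
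$$
\Gamma_n(\lambda x)\le\lambda\Gamma_n(x)\quad(0\le\lambda\le1),\qquad
\Gamma_n(x)\ge q(x_0)x\quad(n\ge2,\ x\ge x_0>0). \tag{2}
$$
Induction on types yields $c_\eta(\tau)\ge\eta$ and
$$
c_{\lambda\eta}(\tau)\le\lambda c_\eta(\tau)\quad(0<\lambda\le1),\qquad c_\eta(\tau)\ge(q(\eta)-1)\,\eta\,|\tau|. \tag{3}
$$

At fixed $t$, the function $Z$ is multiplicative on direct products and satisfies
$$
Z_H\le Z_{H'}\le|H:H'|\,Z_H\quad(H'\le H),\qquad \log Z_{H\wr S_n}\ge\Gamma_n(\log Z_H). \tag{4}
$$
For the last inequality, an orbit of $H\wr S_n$ is a multiset of at most $n$ orbits of $H$ on nonempty subsets. With $u=Z_H-1$, these multisets have total weight at least $\sum_{j\le n}u^j/j!\ge(1+u/n)^n$.

**Proposition 1.** *For every $\eta>0$ there is $\sigma>1$ such that $\log\zeta_{A(\tau)}(\sigma)\le c_\eta(\tau)$ for all types $\tau$. Moreover, $\zeta_{A(\tau)}(3/2)$ is bounded in terms of $|\tau|$ alone.*

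*Proof.* Fix $\sigma>1$ and a permutation group $T$, and put $u=\zeta_T(\sigma)-1$. Every orbit other than that of $\mathbf 1=(1,\dots,1)$ has weight $\Pi(O)^{-\sigma}\le1/2$. Counting multisets, for $0<z\le1$ we obtain
$$
\zeta_{T\wr S_n}(\sigma)\le z^{-n}\prod_{O\ne\{\mathbf1\}}(1-z\Pi(O)^{-\sigma})^{-1}\le z^{-n}e^{2zu}.
$$
The choice $z=\min\{1,n/(2u)\}$ bounds this by $(1+2eu/n)^n$. On passing to $A_n$, each orbit other than $\{\mathbf1\}$ splits into at most two. Hence
$$
\zeta_{T\wr A_n}(\sigma)\le2(1+2eu/n)^n-1\le(1+11u/n)^n\le e^{11u}. \tag{5}
$$
Since $\zeta$ is multiplicative on direct products, the second assertion follows.

For the first, put $\gamma=1-1/q(\eta)$, $\Lambda=3e^{3/\gamma}/\gamma$ and $\rho(c)=e^{-\Lambda/c}$. We show by induction that
$$
y:=\log\zeta_{A(\tau)}(\sigma)\le\rho(c)c,\qquad c:=c_\eta(\tau).
$$
This holds for $\bullet$ if $\sigma$ is large, and it passes to pairs because $\rho$ is increasing.

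Consider $\{\tau\}_n$, whose cost is $c'=\Gamma_n(c)$. By (5), the quantity to be bounded is at most $\Gamma_n(y^*)$, where $y^*=\min\{11y,y+3\}$. By (2), $\rho(c')\ge\rho(c)e^{\gamma\Lambda/c}$. If $\gamma\Lambda/c\ge3$, then $11y\le\rho(c')c$. Otherwise $\rho(c)\ge e^{-3/\gamma}$, and
$$
\rho(c')c\ge\rho(c)c+\gamma\Lambda\rho(c)\ge y+3.
$$
In both cases $\Gamma_n(y^*)\le\Gamma_n(\rho(c')c)\le\rho(c')c'$. ∎

If $G$ contains $\tau$, then $\zeta_G\le\zeta_{A(\tau)}$. Thus Proposition 1 and Lemma 1(d) prove Theorem 4(ii).

## 4. The structure of groups with few orbits

We now prove Theorem 4(i). We partition the coordinates, as coarsely as possible, into sets that carry cheap types. If $G$ permuted these sets in too many ways, some of them could be merged. Hence the induced group is small, and $Z_G$ is large.

We use three known facts.

- A primitive group of degree $n$ that does not contain $A_n$ has order less than $50n^{\sqrt n}$ (Maróti [18], using the classification of finite simple groups).
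- A subdirect product of finitely many nonabelian simple groups is isomorphic to the direct product of some of them. Its maximal normal subgroups are the kernels of the coordinate projections.
- For $n>6$, the subgroups of index $n$ in $A_n$ are the point stabilizers.

See [19] for background. Tracking linked alternating factors through block systems is a familiar method, used for example in [20].

### 4.1. A coarsest partition

Fix $t\in(0,1)$ and put $x_0=\log(1+t)$, $q=q(x_0)$ and $\gamma=1-q^{-1/10}$. Choose an integer $n_0\ge4^{10}$ such that $14\le x_0n_0^{1/40}$ and, for all $w\ge n_0$,
$$
\begin{aligned}
\log50+\sqrt w\log w&\le w^{3/4}, & 2w^{3/4}+w^{5/6}\log w&\le w^{7/8},\\
3w(1+\log w)&\le x_0w^2, & w^3+1&\le e^{x_0w/2}.
\end{aligned} \tag{6}
$$
Throughout this section,
$$
\Lambda=\gamma^{-1}n_0^{1/10}\log(3n_0^2),\qquad \rho(h)=\exp(-\Lambda h^{-1/10}),\qquad \eta=x_0e^{-\Lambda}.
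$$

For a finite group $H$, let $b(H)$ be the sum of $\log|F|$ over its composition factors $F$ with $|F|>n_0!$. This quantity is additive in extensions. It does not increase on passing to a subgroup, as one sees by intersecting the subgroup with a composition series. It is either zero or larger than $n_0$.

Fix $G\le S_d$ and a nonempty set $S$ of coordinates. Let $G^S$ be the group induced on $S$ by its setwise stabilizer. Let $R_S$ be the subgroup of $G$ fixing every coordinate outside $S$, which we also regard as a normal subgroup of $G^S$. Put
$$
Q_S=G^S/R_S,\qquad h(S)=x_0^{-1}\log Z_{G^S}(t)\ge1.
$$
Call $S$ *good* if

- **(G1)** $b(Q_S)\le h(S)^{3/4}$;
- **(G2)** $R_S$, acting on $S$, contains a type $\tau$ with $c_\eta(\tau)\le x_0\rho(h(S))h(S)$.

Singletons are good. Choose a $G$-invariant partition into good sets with as few parts as possible, and call its parts *atoms*. A *block* is a union of at least two atoms whose $G$-translates are pairwise equal or disjoint. Translates of good sets are good, so minimality gives:
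$$
\text{no block is good.} \tag{7}
$$

A bar denotes the group induced on atoms. For a union $S$ of atoms $\alpha$, define
$$
w(S)=\sum_{\alpha\subset S}h(\alpha),\qquad \widetilde Q_S=G^S\Big/\prod_{\alpha\subset S}R_\alpha .
$$
We call $w(S)$ the *weight* of $S$. Let $\tau_S$ be obtained by pairing together the types that (G2) provides for the atoms of $S$. We record three estimates.

First, if $H\le G^S$, its kernel on atoms lies in $\prod_\alpha G^\alpha$. By (4),
$$
\log Z_H\ge x_0w(S)-\log|\overline H|. \tag{8}
$$

Second, let $w=w(S)$. The group $\widetilde Q_S$ is an extension of a subgroup of $\prod_\alpha Q_\alpha$ by a permutation group of degree at most $w$. By (G1), its composition factors have order at most $\max\{\lfloor w\rfloor!,n_0!,e^w\}$, and
$$
\begin{gathered}
b(\widetilde Q_S)\le w(1+\log w),\qquad b(\widetilde Q_S)=0\ \text{ if }w\le n_0,\\
\widetilde Q_S\text{ has no section }A_m\text{ with }m\ge\max\{w,n_0\}+1.
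\end{gathered} \tag{9}
$$

Third, suppose that $C=B_1\sqcup\dots\sqcup B_n$, where $n\ge2$ and the $B_i$ are unions of atoms permuted transitively by the stabilizer of $C$. Then $G^C$ embeds in $G^{B_i}\wr S_n$. For an atom $\alpha\subset B_i$ we have $h(B_i)\ge h(\alpha)$, since an element of $G$ that maps a nonempty subset of $\alpha$ into $\alpha$ stabilizes $\alpha$. By (2) and (4), every atom $\alpha\subset C$ satisfies
$$
x_0h(C)\ge\Gamma_n(x_0h(\alpha))\ge qx_0h(\alpha),\qquad
\rho(h(\alpha))\le\rho(h(C))\,e^{-\gamma\Lambda h(\alpha)^{-1/10}}. \tag{10}
$$
In particular, if $w(B_1)\le n_0$, then every union of atoms $S\subset C$ satisfies
$$
c_\eta(\tau_S)\le x_0\rho(h(C))\,\frac{w(S)}{3n_0^2}. \tag{11}
$$

The next lemma produces elements of small support.

**Lemma 2.** *Let $S=B_1\sqcup\dots\sqcup B_m$, where $m\ge5$ and the $B_i$ are unions of atoms. Suppose that $U\le G$ permutes the $B_i$ as $A_m$. Suppose also that the complement of $S$ is partitioned into $U$-invariant unions of atoms $B$ such that the image of $U$ in $\widetilde Q_B$ has no section $A_m$. Then every even permutation of the $B_i$ is induced by an element of $R_S$.*

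*Proof.* Let $U_0$ be the kernel of $U\to\prod_B\widetilde Q_B$. A simple section of a direct product is a section of one factor, so $U/U_0$ has no section $A_m$. The image of $U_0$ in $A_m$ is therefore a nontrivial normal subgroup, and equals $A_m$. Outside $S$, each element of $U_0$ agrees with an element of $\prod_{\alpha\not\subset S}R_\alpha\le G$. Dividing by that element proves the claim. ∎

### 4.2. The action on atoms

For each $G$-orbit $\mathcal O$ of atoms, fix a maximal chain of invariant partitions, running from the single set $\bigcup\mathcal O$ at level $0$ down to $\mathcal O$ at level $\ell=\ell(\mathcal O)$. The parts at levels $j<\ell$ are called *nodes*. A node $v$ splits into $n_v\ge2$ *children* at the next level, on which its stabilizer induces a primitive group $G[v]$.

If $n_v\le n_0$, then each child of $v$ has weight greater than $n_0$. Otherwise (9), applied to the children, gives $b(Q_v)=0$, and (11) gives $c_\eta(\tau_v)\le x_0\rho(h(v))$. Then $v$ would be a good block. In particular, every node has $w(v)>n_0$.

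Call $v$ *large* if $G[v]\ge A_{n_v}$ and $w(v)<n_v^2$. This property is constant on each level. By the preceding paragraph, large nodes have $n_v>n_0$. Maróti's bound and (6) give
$$
\log|G[v]|\le w(v)^{3/4}\quad\text{if }v\text{ is not large}. \tag{12}
$$

A *cell of degree $n$* is a block $C=B_1\sqcup\dots\sqcup B_n$ with the following properties:

- the $B_i$ are unions of atoms, permuted by the stabilizer of $C$;
- $R_C$ induces at least $A_n$ on the $B_i$;
- $n>n_0$ and $n\ge w(B_1)^3$.

To locate cells we use a device that goes back to Wielandt [21].

**Lemma 3.** *For each nonabelian chief factor $F=F_1/F_2$ of $G$, there is a smallest normal subgroup $P=P_F$ of $G$ that does not centralize $F$. It is perfect, lies in $F_1$, and does not lie in $F_2$. The subgroup $P^\circ=P\cap F_2$ contains every normal subgroup of $G$ properly contained in $P$, and $P/P^\circ\cong F$.*

*Moreover, let $V\le U$ be normal in $G$. Then $\sum\log|F|\le b(U/V)$, where $F$ runs over those factors of a fixed chief series that have the form $A_n^k$ with $n>n_0$ and satisfy $P_F\le U$, $P_F\not\le V$.*

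*Proof.* The group $G/C_G(F)$ has a unique minimal normal subgroup, which is isomorphic to $F$ and hence perfect. So if two normal subgroups fail to centralize $F$, their commutator also fails to do so. This gives the existence and perfectness of $P$. The other assertions of the first paragraph follow from minimality and from $F_1\cap C_G(F)=F_2$. They show that distinct factors of one chief series have distinct subgroups $P_F$.

Now take a $G$-chief series between $V$ and $U$. For $F$ as in the sum, it has a step $U_1/U_2$ with $P_F\le U_1$ and $P_F\not\le U_2$. Then $U_1=P_FU_2$ and $P_F\cap U_2=P_F^\circ$. Hence $U_1/U_2$ is $G$-isomorphic to $F$, and so determines $P_F$. Distinct $F$ therefore give distinct steps. ∎

For an atom $\alpha$ put $\delta_\alpha=\max\{n_0,h(\alpha)\}^{-1/10}\le1/4$.

**Proposition 2.** *Let $M$ be a normal subgroup of $G$ that acts trivially outside a $G$-invariant union of atoms $Y$. Then either*
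$$
\log|\overline M|\le x_0\sum_{\alpha\subset Y}\delta_\alpha h(\alpha), \tag{13}
$$
*or there is a cell whose degree is at most the length of some $M$-orbit on atoms.*

*Proof.* All sums below are over nodes and atoms in $Y$.

*Step 1: composition factors other than $A_n$ with $n>n_0$.* List the nodes with parents before children. Starting from $M$, pass successively to the kernel on the children of each node. This gives a subnormal series of $\overline M$ whose factor at $v$ is subnormal in $G[v]$. A large node contributes at most $\log2$ from the factors under consideration. By (12), their total contribution to $\log|\overline M|$ is at most $\sum_vw(v)^{3/4}$.

The remaining composition factors form $G$-chief factors $F\cong A_n^k$ of $\overline M$, with $n>n_0$. For each of them, $P=P_F$ lies in $M$ and moves some atom.

*Step 2: entry levels.* For an orbit $\mathcal O$ and $j\le\ell$, let $K_j$ be the kernel of $G$ on level $j$. Let $K_{\ell+1}$ consist of the elements of $K_\ell$ whose restriction to each $\alpha\in\mathcal O$ lies in $R_\alpha$. These subgroups are normal in $G$, and
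$$
K_j/K_{j+1}\hookrightarrow\prod_{v\text{ at level }j}G[v]\quad(j<\ell),\qquad K_\ell/K_{\ell+1}\hookrightarrow\prod_{\alpha\in\mathcal O}Q_\alpha .
$$
Say that $F$ *enters* $\mathcal O$ at level $j$ if $P\le K_j$ and $P\not\le K_{j+1}$. Each $F$ enters at least one orbit, and enters only orbits in $Y$.

Consider the factors that enter some orbit at level $\ell$ or at a level that is not large. By Lemma 3 and (12), they contribute at most
$$
\sum_vw(v)^{3/4}+\sum_\alpha b(Q_\alpha).
$$

*Step 3: factors that enter only at large levels.* Let $F\cong A_n^k$ be such a factor, and let $v$ be a node at one of its entry levels $j$. The image of $P$ in $G[v]$ is nontrivial, normal and perfect, so it is $A_{n_v}$. Thus $P/(P\cap K_{j+1})$ is a subdirect product of nonabelian simple groups. Since $G$ permutes the kernels of its projections transitively, it is a chief factor. Hence $P\cap K_{j+1}=P^\circ$ and $n_v=n$.

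No other factor $F'$ of this kind enters at the same level. Indeed, $[P,P_{F'}]$ would induce $A_n$ on the children of $v$. Then $P\cap P_{F'}$ would lie in neither $P^\circ$ nor $P_{F'}^\circ$, which forces $P=P_{F'}$.

Write $P/P^\circ=T_1\times\dots\times T_k$. On the children of each node at an entry level, $P$ acts through exactly one $T_i$. Let $C_i$ be the union of the nodes belonging to $T_i$, taken over all orbits. The group $T_i$ has exactly $n$ subgroups of index $n$, and each of them stabilizes one child of every such node. Grouping the children by their stabilizer divides $C_i$ into $n$ parts.

This construction is $G$-equivariant, and $G$ is transitive on the $T_i$. So $C_1$ is a block, its stabilizer permutes its parts, and all $kn$ parts have a common weight $w$.

Suppose that $w^3\le n$, and let $U$ be the preimage of $T_1$ in $P$. It stabilizes every part $B$ of $C_2,\dots,C_k$, and $\widetilde Q_B$ has no section $A_n$ by (9). On each atom $\alpha$ outside $\bigcup C_i$, it acts within $R_\alpha$. Lemma 2 shows that $C_1$ is a cell. Since $P\le M$ is transitive on its $n$ parts, $M$ has an orbit of at least $n$ atoms. This is the second alternative.

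Otherwise $w>n^{1/3}$. The nodes at entry levels have total weight $knw$ and satisfy $n\le w(v)<n^2$. Therefore
$$
\log|F|\le kn\log n\le\sum_{v\text{ at entry levels of }F}w(v)^{5/6}\log w(v).
$$

*Step 4: summation.* If the second alternative never occurs, Steps 1–3 and (6) give
$$
\log|\overline M|\le\sum_vw(v)^{7/8}+\sum_\alpha b(Q_\alpha)
=\sum_\alpha\Big(h(\alpha)\sum_{v\supset\alpha}w(v)^{-1/8}+b(Q_\alpha)\Big).
$$
Put $\mu_\alpha=\max\{n_0,h(\alpha)\}$. The weights of the nodes above $\alpha$ exceed $\mu_\alpha$ and at least double at each step. So the inner sum is at most $13\mu_\alpha^{-1/8}$. Also $b(Q_\alpha)\le h(\alpha)\mu_\alpha^{-1/4}$ by (G1), because $b(Q_\alpha)=0$ when $h(\alpha)\le n_0$. Since $14\mu_\alpha^{-1/8}\le x_0\delta_\alpha$, we obtain (13). ∎

### 4.3. Excluding cells

We first show that the parts of a cell can be permuted without disturbing their interiors. The argument is the classical commutator construction of $3$-cycles, applied to whole parts. An infinite analogue appears in [13].

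**Lemma 4.** *Let $C=B_1\sqcup\dots\sqcup B_n$ be a cell, and put $m=\lceil\max\{w(B_1),n_0\}\rceil+1$. If $n\ge2m$, there are bijections $B_1\to B_i$, induced by elements of $G$, that identify $C$ with $B_1\times\{1,\dots,n\}$ in such a way that $R_C$ contains $A_n$ acting on the second factor. In particular, $R_C$ contains the type $\{\tau_{B_1}\}_n$.*

*Proof.* Choose any $m$ parts. Apply Lemma 2 and (9) to the subgroup of $R_C$ that permutes them evenly and stabilizes each other part. It follows that every even permutation of these $m$ parts is induced by an element supported on them.

Suppose that $g,g'$ permute the parts, that their supports meet only in $B_1$, and that $B_1,gB_1,g'B_1$ are distinct. Direct evaluation shows that $gg'g^{-1}g'^{-1}$ acts by
$$
x\mapsto gx\mapsto g'x\mapsto x\qquad(x\in B_1)
$$
and fixes all other coordinates.

Since $n\ge2m$, we can choose such $g,g'$ with $gB_1=B_2$ and $g'B_1=B_3$. Use them to identify $B_2$ and $B_3$ with $B_1$. Their commutator is then the cycle $(1\,2\,3)$.

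For each $j\ge4$, repeat the construction with this cycle in place of $g$. Take $g'$ supported on $m$ parts other than $B_2,B_3$, with $g'B_1=B_j$, and use it to identify $B_j$ with $B_1$. We obtain all the cycles $(1\,2\,j)$, and these generate $A_n$. ∎

**Proposition 3.** *There are no cells.*

*Proof.* Let $C$ be a cell of least degree $n$. We show that $C$ is good, contradicting (7). Put $B=B_1$ and $w=w(B)$. Let $D$ be the kernel of $G^C$ on the parts, and let $N=D\cap R_C$. Since $DR_C$ has index at most two in $G^C$,
$$
b(Q_C)=b(D/N).
$$

*Case 1: $w\le n_0$.* The group $D/N$ is a section of $\prod_i\widetilde Q_{B_i}$, so $b(Q_C)=0$ by (9). This proves (G1).

If $n\le3n_0$, then $\tau_C$ satisfies (G2) by (11). If $n>3n_0$, then Lemma 4 applies. By (11), (2) and (10),
$$
c_\eta(\{\tau_B\}_n)\le\Gamma_n\big(x_0\rho(h(C))\big)\le\rho(h(C))\Gamma_n(x_0)\le x_0\rho(h(C))h(C).
$$

*Case 2: $w>n_0$.* Since $n\ge w^3$, Lemma 4 applies. Write the elements of $D$ as $g=(g_1,\dots,g_n)$. Conjugation by $A_n$ shows that each coordinate ranges over the same group $H\le G^B$.

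For distinct $i,j,l$, let $L$ be the group of $i$-th coordinates of the elements of $N$ supported on $B_i\cup B_j\cup B_l$. It is normal in $H$. It does not depend on $i,j,l$, because $A_n$ is $3$-transitive.

For $g\in D$ and $a=(i\,j\,l)$, the commutator $g^{-1}a^{-1}ga$ lies in $N$, is supported on these three parts, and has $i$-th coordinate $g_i^{-1}g_j$. Hence
$$
g_i^{-1}g_j\in L\qquad\text{for all }g\in D\text{ and all }i,j. \tag{14}
$$

We first bound $b(Q_C)$. By (14), multiplying $g\in D$ by elements of $N$ supported on $B_i\cup B_{n-1}\cup B_n$ brings it into the subgroup
$$
D_1=\{g\in D:g_1=\dots=g_{n-2}\}.
$$
Thus $D=D_1N$. The map $D_1\to\widetilde Q_B^{\,3}$ given by $(g_1,g_{n-1},g_n)$ has its kernel in $\prod_{\alpha\subset C}R_\alpha\le N$. By (9) and (6),
$$
b(Q_C)\le3w(1+\log w)\le w^2. \tag{15}
$$

Next we bound $|\overline L|$. Let $M$ be the normal closure of $N$ in $G$. It is the direct product of one copy of $N$ for each translate of $C$. Its orbits on atoms have length at most $w<n$. By the minimality of $n$, Proposition 2 gives (13) with $Y$ the union of the translates. Dividing by the number of translates, we get
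$$
\log|\overline N|\le nx_0\sum_{\alpha\subset B}\delta_\alpha h(\alpha).
$$
Every element of $L^{n-2}$ occurs as the first $n-2$ coordinates of an element of $N$, so $|\overline N|\ge|\overline L|^{n-2}$. Therefore
$$
\log|\overline L|\le2x_0\sum_{\alpha\subset B}\delta_\alpha h(\alpha).
$$

We can now bound $h(C)$ from below. Let $L^+$ be the product of $L$ and the kernel of $H$ on atoms. It is normal in $H$, of index at most $\lfloor w\rfloor!$. By (8),
$$
\log Z_{L^+}\ge x_0y,\qquad y:=\sum_{\alpha\subset B}(1-2\delta_\alpha)h(\alpha)\ge w/2.
$$
By (14), the map $ga\mapsto g_1L^+$ is a homomorphism from $DA_n$ to $H/L^+$, and its kernel lies in $L^+\wr S_n$. This kernel has index at most $2\lfloor w\rfloor!$ in $G^C$. Hence (4) and (6) give
$$
x_0h(C)\ge\Gamma_n(x_0y)-x_0w^2.
$$
Also $\Gamma_n(x_0y)\ge\Gamma_{w^3}(x_0w/2)\ge w^3\log2\ge x_0w^3$ by (6). Consequently,
$$
x_0h(C)\ge(1-1/w)\,\Gamma_n(x_0y),\qquad h(C)\ge w^3/2. \tag{16}
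$$
Together with (15), this proves (G1).

Finally, each atom $\alpha\subset B$ satisfies $1/w\le\delta_\alpha\le\min\{1/4,h(\alpha)^{-1/10}\}$. Since $\gamma\Lambda\ge6$, (10) gives
$$
\rho(h(\alpha))\le\rho(h(C))e^{-6\delta_\alpha}\le\rho(h(C))(1-1/w)(1-2\delta_\alpha).
$$
Summing the bounds (G2) over these atoms yields $c_\eta(\tau_B)\le\rho(h(C))(1-1/w)x_0y$. By (2) and (16),
$$
c_\eta(\{\tau_B\}_n)\le\rho(h(C))(1-1/w)\Gamma_n(x_0y)\le x_0\rho(h(C))h(C).
$$
This is (G2). ∎

*Proof of Theorem 4(i).* Let $X=\{1,\dots,d\}$. By Proposition 3, inequality (13) holds with $M=G$ and $Y=X$. Together with (8), it gives $\log Z_G(t)\ge x_0w(X)/2$. The group $G$ contains $\tau_X$, and $c_\eta(\tau_X)\le x_0w(X)$. By (3), $\kappa_{\eta/2}(G)\le\log Z_G(t)$. The number $\eta$ depends only on $t$. ∎

## 5. Proofs of Theorems 1 and 2

### 5.1. Computing invariant basis functions

For an orbit $O\subset\mathbb N_+^d$, define the polynomial $E_O=\sum_{\mathbf k\in O}\prod_jy_{j,k_j}$. Write $E_{\mathbf1}$ for the one belonging to $\{\mathbf1\}$. As in [1], evaluating these sums involves permanents. Here at most $\log_2\Pi(O)$ rows differ from a common row, which makes the permanents cheap.

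**Lemma 5.** *Let $\tau$ have $d$ coordinates, and let $O_1,\dots,O_m$ be orbits of $A(\tau)$ other than $\{\mathbf1\}$. Then $E_{\mathbf1},E_{O_1},\dots,E_{O_m}$ can be computed with at most $C_0(d-1)\Sigma$ additions and multiplications, where $\Sigma=1+\sum_i\Pi(O_i)^2$ and $C_0$ is absolute.*

*Proof.* We use induction on $\tau$. For $\bullet$ the polynomials are variables. For a pair, each orbit sum is the product of two orbit sums of the factors, and the bound follows by addition.

Let $\tau=\{\tau_0\}_n$, where $\tau_0$ has $d_0$ coordinates. Split a representative of $O_i$ into $n$ pieces of length $d_0$, of which $r$ differ from $\mathbf1$. Then $2^r\le\Pi(O_i)$, and the values of $\Pi^2$ on these $r$ pieces sum to at most $\Pi(O_i)^2$. By induction, the orbit sums of all pieces, for all $i$ and on all $n$ copies, cost at most $nC_0(d_0-1)\Sigma$ operations.

For fixed $i$, let $W_{\mu\nu}$ be the orbit sum of piece $\mu$ evaluated on copy $\nu$. Then $E_{O_i}$ is a constant multiple of
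$$
\sum_{a\in A_n}\prod_\mu W_{\mu,a(\mu)}=\tfrac12(\operatorname{per}W+\det W).
$$
All but $r$ rows of $W$ equal a common row $(u_\nu)$. Numbering the exceptional rows $1,\dots,r$, the permanent is $(n-r)!$ times the coefficient of $z_1\cdots z_r$ in
$$
\prod_{\nu=1}^n\Big(u_\nu+\sum_{\mu\le r}W_{\mu\nu}z_\mu\Big).
$$
Multiplying modulo all $z_\mu^2$ takes $O(nr2^r)$ operations. The determinant vanishes unless $n\le r+1$, in which case Laplace expansion with stored minors takes $O(n2^r)$ operations.

Since $r2^r\le\Pi(O_i)^2$, the additional cost is at most $C_1n\Sigma$ for an absolute $C_1\ge1$. Taking $C_0=2C_1$ closes the induction. ∎

**Proposition 4.** *Let $G$ contain $\tau$, let $0<\varepsilon<1$, and put $m=n_{A(\tau)}(\varepsilon/2)$. A squared ReLU network of size $O(d^4m^2\varepsilon^{-4})$ computes at most $m$ functions that are $G$-invariant, vanish on $\partial\Omega$, and span a space approximating $\mathcal K_G$ with energy error at most $\varepsilon$.*

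*Proof.* Put $I=I_{\varepsilon/2}$, $J=\lceil2/\varepsilon\rceil$ and $\delta=16^{-d}J^{-4}/5$. On $I$ we have $\Pi(\mathbf k)\le J$. Hence $|I|\le J^2(\sum_ll^{-2})^d\le2^dJ^2$.

For each $l\le J$, choose a polynomial $p_l$ of degree $O(J+d)$ that vanishes at $0$ and $1$ and is within $\delta$ of $\sqrt2\sin(\pi lx)$ in $C^1[0,1]$. A Taylor polynomial with a linear correction suffices. Put $\tilde e_{\mathbf k}=\prod_jp_{k_j}(x_j)$.

The univariate factors are bounded by $2$ and their derivatives by $5J$. Telescoping gives $\|\tilde e_{\mathbf k}-e_{\mathbf k}\|_E\le5\cdot8^dJ\delta$. For $f\in\mathcal K_G$ we have $|\hat f_{\mathbf k}|\le1$, so Lemma 1(a) yields
$$
\Big\|f-\sum_{\mathbf k\in I}\hat f_{\mathbf k}\tilde e_{\mathbf k}\Big\|_E\le\varepsilon/2+5\cdot16^dJ^3\delta\le\varepsilon.
$$

The required functions are the sums of $\tilde e_{\mathbf k}$ over the $G$-orbits in $I$. Each is a sum of $A(\tau)$-orbit sums. By Horner's rule and Lemma 5, all of them are computed with $K=O(d^2J^2m)$ operations.

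Squared ReLU neurons realize $x^2$ exactly, and hence also $xy=((x+y)^2-(x-y)^2)/4$ and the identity $x=x\cdot1$. Use one layer per operation and carry all earlier values forward. The resulting network has size $O((K+d)^2)$. ∎

### 5.2. Proof of Theorem 1

For (i), choose a type $\tau$ attaining $\kappa_\eta(G)$, and take $\sigma$ from Proposition 1 for the parameter $\eta/2$. By Lemma 1(b) and (3),
$$
n_{A(\tau)}(\varepsilon/2)\le e^{\kappa_\eta(G)/2}(2/\varepsilon)^\sigma.
$$
Proposition 4 proves (i) with $p=2\sigma+4$.

For (ii), we use two standard results on the pseudo-dimension.

- A class with $k$ real parameters that is evaluated by $K$ arithmetic operations and comparisons has pseudo-dimension $O(kK)$ (Goldberg and Jerrum; see [22, Theorem 8.4]).
- In a $[0,1]$-valued class of pseudo-dimension at most $D$, a set that is $\theta$-separated in $L^1$ of a probability measure has at most $e(D+1)(2e/\theta)^D$ elements (Haussler [23]).

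A network of size at most $\mathcal M$, with $\mathcal M\ge d$, has at most $\mathcal M$ neurons that are not identically zero. It is therefore an instance of the complete acyclic network on $\mathcal M$ neurons, with one extra parameter per neuron to select the activation. These networks have pseudo-dimension at most $D=O(\mathcal M^4)$.

Fix $J\ge1$, and put $N=N_G(J)$ and $\mathcal M=\mathcal M_G(1/(8J^2))$. By Lemma 1(c) and a rescaling of the output layer, every $u$ in the $L^2$ unit ball of $V_J$ is within $1/8$, in $L^2$, of a network of size at most $\mathcal M$. This ball contains $2^N$ points at mutual distance at least $1/2$.

Let $F^2$ be the sum of the squares of an $L^2$-orthonormal basis of $V_J$. Then $F>0$ in the open cube, $\int F^2=N$, and $|u|\le F$ on the unit ball. Clip the approximating networks to $[-F,F]$. This does not increase their errors, so the $2^N$ clipped functions are $1/4$-separated in $L^2$.

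Now apply the map $z\mapsto(1+z/F)/2$. The resulting $[0,1]$-valued functions are $1/(64N)$-separated in $L^1(F^2d\mathbf x/N)$. Both operations are nondecreasing at each point, so they do not increase the pseudo-dimension. Hence $2^N\le e(D+1)(128eN)^D$, which gives
$$
N_G(J)\le C\,\mathcal M_G\big(1/(8J^2)\big)^5.
$$

Suppose that $A=\sup_\varepsilon\varepsilon^p\mathcal M_G(\varepsilon)$ is finite. Then $N_G(J)\le C_pA^5J^{10p}$, and Lemma 1(d) gives $Z_G(2^{-10p-1})\le2C_pA^5$. By Theorem 4(i) and (3), there is $\eta=\eta(p)$ with
$$
\kappa_{\eta/5}(G)\le\tfrac15\kappa_\eta(G)\le\log A+\tfrac15\log(2C_p).
$$
This proves (ii). ∎

### 5.3. Proof of Theorem 2

Orthogonal projection in the energy inner product shows that (c) implies (a).

Assume (a). If $m<N_G(J)$, the Borsuk–Ulam theorem gives two antipodal points of the sphere $\{u\in V_J:\|u\|_E=J^{-2}\}$ with the same code. By Lemma 1(c), $\mathcal E_m(G)\ge J^{-2}$. Thus $N_G(J)\le1+(CJ^2)^{1/a}$ throughout $\mathcal G$. By Lemma 1(d) and Theorem 4(i), some $\kappa_\eta$ is bounded on $\mathcal G$. Now (3) gives (b).

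Assume (b). Proposition 1 and Lemma 1(b) give $n_{A(\tau)}(\varepsilon/2)\le C_\ell/\varepsilon$. For $m>C_\ell$, apply Proposition 4 with $\varepsilon=C_\ell/m$. For smaller $m$ the zero function suffices. This proves (c). ∎

The same antipodal argument, applied to the orbits of $(l,1,\dots,1)$ with $l\le m+1$, gives $\mathcal E_m(G)\ge d^{-1/2}(m+1)^{-1}$ for every $G$. So the exponent in (c) is optimal.

### 5.4. Proof of Corollary 2

We bound $\kappa_\eta$ from below by Theorem 4(ii) and (4), writing $x_0=\log(1+t)$. We also use
$$
\min\{n,e^x-1\}\log2\le\Gamma_n(x)\le e^x-1.
$$

1. A type contained in a solvable group uses no set rule, so $\kappa_\eta=\eta d$. In general, $\kappa_\eta(G)\ge x_0d-\log|G|$. Apply Theorem 1(ii), using Maróti's bound for primitive groups.

2. Here $x_0r\le\kappa_\eta\le r\max\{4\eta,e^\eta-1\}$.

3. For $n\ge5$, we have $\Gamma_n(x_0s)\le\kappa_\eta\le\Gamma_n(\eta s)$ and $\log n\le\log d\le2\log n$.

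4. Here $\kappa_\eta$ lies between the $D$-th iterates of $\Gamma_n$ at $x_0$ and at $\eta$. If $D\le\log^*d+C$ with $C$ a positive integer, choose $\eta$ so that $C+2$ iterations of $e^x-1$ stay below $1$. Then $\kappa_\eta\le\log d$ for large $d$.

   Conversely, (P) and (2) force $D=O(\log\log d)$, so $n=d^{1/D}$ is much larger than $\log d$. The iterates starting from $x_0$ then satisfy $x_{j+1}\ge\max\{q(x_0)x_j,(e^{x_j}-1)\log2\}$. They grow like a tower, which gives $D\le\log^*d+O(1)$. ∎

**Remark.** The classification extends to the tensor product problems of [2]. Let a compact operator between Hilbert spaces have polynomially decaying singular values with $\mu_1>\mu_2>0$. On $G$-invariant tensors, its $d$-th tensor power has normalized singular values $\prod_j(\mu_{k_j}/\mu_1)$, one for each orbit. These are at most $\Pi(\mathbf k)^{-a}$ for some $a>0$, and they equal $(\mu_2/\mu_1)^r$ on the indices that represent $r$-element subsets. By Proposition 1, Theorem 4 and (3), polynomial tractability for the normalized error is equivalent to (P), and strong polynomial tractability is equivalent to condition (b) of Theorem 2.

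## 6. Proof of Theorem 3

For the upper bound we use the sampling density of Wasilkowski and Woźniakowski [24]. Let $m=n_G(\varepsilon)$, and let $\phi_1,\dots,\phi_m$ be an energy-orthonormal basis of the invariant functions with frequencies in $I_\varepsilon$. If $m=0$, use the zero estimator. Otherwise sample from the density $\nu=m^{-1}\sum_i|\nabla\phi_i|^2$. Given the data $(\mathbf x_j,\mathbf y_j)$, set
$$
\hat f=\sum_{i=1}^m\Big(\frac1M\sum_{j=1}^M\frac{\mathbf y_j\cdot\nabla\phi_i(\mathbf x_j)}{\nu(\mathbf x_j)}\Big)\phi_i.
$$
The coefficients are unbiased estimates of $\int\nabla f\cdot\nabla\phi_i$. Their variances sum to at most $(m/M)\int(|\nabla f|^2+1)\le2m/M$. With Lemma 1(a), this gives
$$
\mathcal R_M(G)\le\varepsilon^2+2n_G(\varepsilon)/M.
$$

By Lemma 1(b) and Proposition 1, the choice $\varepsilon=M^{-1/(\sigma+2)}$ yields $\mathcal R_M(G)\le3e^{\kappa_\eta(G)}M^{-2/(\sigma+2)}$. So (P) is sufficient. If $G$ contains a type of length at most $\ell$, then $n_G(\varepsilon)\le C_\ell/\varepsilon$, and $\varepsilon=M^{-1/3}$ gives the rate $M^{-2/3}$.

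For necessity, take zero noise and let $f$ be uniform on the energy sphere of radius $J^{-2}$ in $V_J$. This sphere lies in $\mathcal K_G$ by Lemma 1(c). Given the sample points, the data are $dM$ linear functionals of $f$. Let $V_0\subset V_J$ be their common kernel. Changing the sign of the $V_0$-component $f_0$ of $f$ preserves both the data and the law of $f$. The mean squared error of any estimator is therefore at least $\mathbb E\|f_0\|_E^2$, and
$$
\mathcal R_M(G)\ge J^{-4}\Big(1-\frac{dM}{N_G(J)}\Big).
$$

Suppose that $\mathcal R_M(G_d)\le AM^{-a}$, where $1\le A\le\operatorname{poly}(d)$. Taking $M=\lceil(3AJ^4)^{1/a}\rceil$ gives
$$
N_{G_d}(J)\le2dM\le\operatorname{poly}(d)\,J^{4/a}.
$$
Lemma 1(d) and Theorem 4(i) now yield (P). ∎

## References

[1] Y. Lu, T. Mao, J. Xu, Y. Yang, On the dimension-free approximation of deep neural networks for symmetric Korobov functions, arXiv:2511.12398.

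[2] M. Weimar, The complexity of linear tensor product problems in (anti)symmetric Hilbert spaces, J. Approx. Theory 164 (2012); arXiv:1111.0057.

[3] D. Nuyens, G. Suryanarayana, M. Weimar, Rank-1 lattice rules for multivariate integration in spaces of permutation-invariant functions: error bounds and tractability, arXiv:1405.3156.

[4] M. Bachmayr, G. Dusson, C. Ortner, J. Thomas, Polynomial approximation of symmetric functions, arXiv:2109.14771.

[5] J. Han, Y. Li, L. Lin, J. Lu, J. Zhang, L. Zhang, Universal approximation of symmetric and anti-symmetric functions, arXiv:1912.01765.

[6] D. Yarotsky, Universal approximations of invariant maps by neural networks, arXiv:1804.10306.

[7] H. Maron, E. Fetaya, N. Segol, Y. Lipman, On the universality of invariant networks, arXiv:1901.09342.

[8] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym, Quantitative approximation rates for group equivariant learning, arXiv:2602.20370.

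[9] A. Bietti, L. Venturi, J. Bruna, On the sample complexity of learning under geometric stability, NeurIPS 2021.

[10] B. Tahmasebi, S. Jegelka, The exact sample complexity gain from invariances for kernel regression, NeurIPS 2023.

[11] B. Tahmasebi, M. Weber, Dimension-free scaling laws for size generalization: an exponential separation, arXiv:2610.19279.

[12] L. Babai, L. Pyber, Permutation groups without exponentially many orbits on the power set, J. Combin. Theory Ser. A 66 (1994).

[13] A. H. Lachlan, $\aleph_0$-categorical tree-decomposable structures, J. Symbolic Logic 57 (1992).

[14] S. Braunfeld, Monadic stability and growth rates of $\omega$-categorical structures, arXiv:1910.04380.

[15] B. Bodor, Structures with not too fast unlabelled growth, arXiv:2507.16985.

[16] G. Cherlin, E. Hrushovski, *Finite Structures with Few Types*, Princeton University Press, 2003.

[17] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989).

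[18] A. Maróti, On the orders of primitive groups, J. Algebra 258 (2002).

[19] J. D. Dixon, B. Mortimer, *Permutation Groups*, Springer, 1996.

[20] H. Duyan, Z. Halasi, A. Maróti, A proof of Pyber's base size conjecture, Adv. Math. 331 (2018).

[21] H. Wielandt, Eine Verallgemeinerung der invarianten Untergruppen, Math. Z. 45 (1939).

[22] M. Anthony, P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[23] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995).

[24] G. W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, Math. Comp. 76 (2007).
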